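\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumerate}
\usepackage{float}
\usepackage{algorithm}
\usepackage{algorithmic}
\allowdisplaybreaks

\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\ver}{vert}
\DeclareMathOperator{\epi}{epi}
\newcommand{\R}{\mathbb{R}}
\newcommand{\T}{\mathsf{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\norm}[1]{\left\lVert#1\right\rVert}
\newcommand{\abs}[1]{\lvert#1\rvert}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\title{Linear Convergence of Multi-Cut Algorithms for\\ Polyhedral Approximation and DC Programming}
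\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Pirani and Ulus \cite{PU} approximate a convex function $g$ of $n$ variables from below by cutting off vertices of the epigraph of a polyhedral underestimator. They prove an error bound of order $k^{-1/n}$ after $k$ iterations when one cut is added per iteration (Algorithm~1), and they leave open the rate when a cut is added at every vertex that violates the tolerance (Algorithm~2). We show that Algorithm~2 converges linearly. With zero tolerance, its error is at most $2\Lambda\,2^{-k/(5n+1)}$ for every convex $g$, where $\Lambda$ bounds the error of a single cut. Neither smoothness nor strong convexity is assumed. We then give an algorithm (Algorithm~4) that computes a global $\epsilon$-solution of a DC programming problem in $\bigO(n\log(\Lambda/\epsilon))$ iterations and, for fixed $n$, adds only $\bigO(\epsilon^{-n/2})$ cuts. The earlier iteration bounds for algorithms of this kind are powers of $1/\epsilon$. An example shows that every rule for selecting vertices needs $\frac n2\log_2(1/\epsilon)$ iterations to reach uniform error $\epsilon$, so the dependence on both $n$ and $\epsilon$ is optimal up to an absolute constant.

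\medskip\noindent
{\bf Keywords:} DC programming $\cdot$ Global optimization $\cdot$ Polyhedral approximation $\cdot$ Linear convergence

\medskip\noindent
{\bf Mathematics Subject Classification:} 90C26 $\cdot$ 90C60 $\cdot$ 52A27 $\cdot$ 52B55
\end{abstract}

\section{Introduction}\label{sect:intro}

We study the global solution of the difference of convex (DC) programming problem
\begin{equation}\tag{P}\label{P}
\min_{x\in X}\ (g(x)-h(x)),
\end{equation}
in which $g,h:\R^n\to\R$ are convex and $X\subseteq\R^n$ is a polytope. Applications and solution methods are surveyed in \cite{HT,LP}.

If $g$ is polyhedral, then \eqref{P} can be solved exactly by enumerating the vertices of the epigraph of $g$ over $X$, as shown by L\"ohne and Wagner \cite{LW}. For a general $g$, Pirani and Ulus \cite{PU} combine this fact with cutting planes in the manner of Kelley \cite{Kelley}. An iteration of each of their three algorithms enumerates the vertices of the epigraph of the current underestimator and adds supporting hyperplanes of $g$ above some of them. Algorithm~1 uses the vertex with the largest error, Algorithm~2 uses all vertices whose error exceeds the tolerance, and Algorithm~3 uses a vertex that solves the current polyhedral DC problem. Their rate theorem \cite[Corollary 3.9]{PU} bounds the error of Algorithm~1 after $k$ iterations by $\bigO(k^{-1/n})$. For Algorithm~2, which is usually much faster than Algorithm~1 in their experiments, they prove finiteness \cite[Theorem 3.14]{PU} and pose the convergence rate as an open problem.

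The best rates that we know of in this and related settings have order $k^{-2/n}$. This order is known for the sandwich algorithm in one variable \cite{Rote}, for adaptive approximation of convex bodies in $\R^{n+1}$ \cite[Chapter 8]{LBK}, and for convex vector optimization with $n+1$ objectives \cite{AUU}. Two recent papers are closest to ours. Pirani \cite[Theorem 7.2, Corollary 7.4]{Pirani} proves for $C^2$ functions $g$ that a method which cuts only where the current error exceeds $\epsilon$ adds $\bigO(\epsilon^{-r/2})$ cuts, where $r\le n$ is the dimension spanned by the ranges of the Hessians of $g$. The same bound follows for the number of iterations of Algorithm~3. Alshahrani \cite[Theorem 7]{Als} studies a vector optimization algorithm with several cuts per iteration and shows that it retains the rate of the single-cut algorithm. These analyses count cuts by packing arguments and gain nothing from the additional cuts of an iteration. Such a gain is known for parallel Delaunay refinement, which takes polylogarithmically many rounds \cite{STU}. That setting is related to the particular function $g(x)=\norm{x}^2$, for which the vertices above project to Voronoi vertices.

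Our main result, Theorem~\ref{thm:main}, answers the question of \cite{PU}. For every convex $g$ and every choice of subgradients, the uniform error of Algorithm~2 with zero tolerance is at most
\[
2\Lambda\,2^{-k/(5n+1)}
\]
after $k$ iterations, where $\Lambda$ bounds the error of a single cut on $X$. Thus, a power of $k$ is replaced by a geometric sequence whose ratio depends only on $n$. The proof assigns to each point below the graph of $g$ a weighted volume of the affine minorants that cut it off, and shows that the largest such volume is halved in each iteration. This potential is reminiscent of the function defining illumination bodies \cite{Werner} and of the volume arguments for the center of gravity method \cite{NY}.

Algorithm~2 ignores $h$, and the experiments in \cite{PU} show that it can generate very many cuts. We therefore introduce Algorithm~4, which skips a vertex if the cuts collected so far are accurate enough there, relative to its objective value. We prove that it returns an $\epsilon$-solution of \eqref{P} after $\bigO(n\log(\Lambda/\epsilon))$ iterations and $\bigO(\epsilon^{-n/2})$ cuts. With $h=g$, it approximates $g$ uniformly, and then both bounds have the best possible order. Throughout, an iteration is one vertex enumeration, as in \cite{PU}. Its cost can be exponential in $n$, and our bounds do not concern arithmetic operations.

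Section~\ref{sect:prelim} contains the notation, two integral inequalities and the setting. The linear rate of Algorithm~2 is proved in Section~\ref{sect:approx}. Algorithm~4 is described and analyzed in Section~\ref{sect:dc}. The lower bounds are given in Section~\ref{sect:ex}, and Section~\ref{sect:conc} lists some open questions.

\section{Preliminaries and problem definition}\label{sect:prelim}

We write $\norm{\cdot}$ for the Euclidean norm, $e^i$ for the $i$th unit vector, and $t_+\coloneqq\max\{t,0\}$, $t_-\coloneqq\max\{-t,0\}$ for $t\in\R$. The expression $t_+^q$ means $(t_+)^q$. The Lebesgue measure of $S\subseteq\R^d$ is $\abs{S}$, and integrals are taken with respect to this measure unless stated otherwise. A \emph{convex body} is a compact convex set with nonempty interior. The vertex set of a polyhedron $C$ is $\ver C$. An affine function $s(x)=c^\T x+b$ on $\R^n$ is identified with the point $(c,b)\in\R^{n+1}$.

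The following standard homothety estimate converts a bound on an integral into a bound on a maximum.

\begin{lemma}\label{lem:max}
Let $S\subseteq\R^d$ be a convex body and $\phi:S\to\R$ a continuous concave function with maximum $M$. Let $\Lambda,\theta>0$ and $q\ge1$. Suppose that $M\le\Lambda$, that $\phi\ge M-\Lambda$ on $S$, and that $\int_S\phi_+^q\le\theta\Lambda^q\abs{S}$. Then $M\le2\Lambda\,\theta^{1/(q+d)}$.
\end{lemma}
\begin{proof}
We may assume $M>0$. Let $\zeta^*$ maximize $\phi$ and put $t\coloneqq M/(2\Lambda)\in(0,\frac12]$. The set $(1-t)\zeta^*+tS\subseteq S$ has measure $t^d\abs S$, and concavity gives $\phi\ge M-t\Lambda=t\Lambda$ on it. Hence $t^{q+d}\le\theta$.
\end{proof}

The next lemma improves H\"older's inequality for an affine function that is not positive everywhere. Moment comparisons of this type are classical in convex geometry, see \cite{MP}. We include the short proof.

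\begin{lemma}\label{lem:holder}
Let $S\subseteq\R^n$ be compact and convex, let $q>1$, and let $w$ be an affine function that is nonpositive at some point of $S$. Then
\[
\int_S w_+^{q-1}\le\rho\,\abs{S}^{1/q}\Big(\int_S w_+^q\Big)^{1-1/q},\qquad\text{where }\ \rho\coloneqq\frac{n^{1/q}(n+q)^{1-1/q}}{n+q-1}.
\]
\end{lemma}
\begin{proof}
There is nothing to prove if $w\le0$ on $S$. Otherwise, $w$ vanishes at a point of $S$, which we take as the origin. Then $w$ is linear, and $S^+\coloneqq S\cap\{w\ge0\}$ is a compact convex set containing the origin. For a unit vector $u$, let $r(u)\coloneqq\max\{t\ge0\mid tu\in S^+\}$ and $a(u)\coloneqq w(r(u)u)\ge0$. Polar coordinates give
\[
n\abs{S^+}=\int r(u)^n\,du,\qquad (n+j)\int_{S}w_+^j=\int a(u)^j\,r(u)^n\,du\quad(j>0),
\]
where $du$ is the surface measure on the unit sphere (the counting measure if $n=1$). H\"older's inequality for the measure $r(u)^n\,du$ yields
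\[
(n+q-1)\int_S w_+^{q-1}\le\big(n\abs{S^+}\big)^{1/q}\Big((n+q)\int_Sw_+^q\Big)^{1-1/q},
\]
and $\abs{S^+}\le\abs S$.
\end{proof}

\subsection{Problem definition}

The following assumption is in force for the rest of the paper. It covers the boxes considered in \cite{PU}.

\begin{assumption}
The set $X\subseteq\R^n$ is a polytope with nonempty interior, and $g,h:\R^n\to\R$ are convex.
\end{assumption}

Let $f\coloneqq g-h$ and $f^*\coloneqq\min_Xf$. A point $x\in X$ is an \emph{$\epsilon$-solution} of \eqref{P} if $f(x)\le f^*+\epsilon$. A polyhedral convex function $\bar g$ is an \emph{$\epsilon$-polyhedral underestimator} of $g$ if $0\le g-\bar g\le\epsilon$ on $X$.

For each $z\in X$, let $c(z)\in\partial g(z)$ be an arbitrary subgradient. The \emph{cut} at $z$ is the affine minorant
\[
s_z(x)\coloneqq g(z)+c(z)^\T(x-z)
\]
of $g$. We fix a number $\Lambda$ such that
\begin{equation}\label{eq:Lambda}
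g(x)-s_z(x)<\Lambda\qquad\text{for all }x,z\in X.
\end{equation}
Such a number always exists. Indeed, let $R$ be the radius of a ball containing $X$, and let $L>0$ satisfy $\norm{c(z)}\le L$ for all $z\in X$, see \cite[Theorem 24.7]{Rock}. Then $g(x)-s_z(x)\le(c(x)-c(z))^\T(x-z)\le4LR$.

A \emph{model} is the maximum of a nonempty finite family of cuts. For a sequence of models $g^k$, we put
\[
C^k\coloneqq\epi g^k\cap(X\times\R),\qquad E_k\coloneqq\max_{x\in X}\,(g(x)-g^k(x)).
\]
The error $E_k$ dominates the Hausdorff distance in which the rate of \cite{PU} is stated, see \cite[Lemma 3.7]{PU}. Every vertex $(\bar x,\bar y)$ of $C^k$ satisfies $\bar y=g^k(\bar x)$. Since the recession cone of $C^k$ is generated by $e^{n+1}$, every $p\in C^k$ has the form
\begin{equation}\label{eq:rep}
p=\sum_{v\in\ver C^k}\lambda_v v+\tau e^{n+1},\qquad\lambda_v\ge0,\quad\sum_v\lambda_v=1,\quad\tau\ge0.
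\end{equation}

The link between models and problem \eqref{P} is the following fact from \cite[Corollary 10]{LW} and \cite[Theorem 4.1]{PU}.

\begin{lemma}\label{lem:dc}
Let $(\hat x,\hat y)$ minimize $y-h(x)$ over $\ver C^k$. Then $\hat y-h(\hat x)=\min_X(g^k-h)$ and
\[
f(\hat x)-f^*\le g(\hat x)-\hat y\le E_k.
\]
In particular, taking $h=g$ shows that $E_k=\max_{(x,y)\in\ver C^k}(g(x)-y)$.
\end{lemma}
\begin{proof}
The function $y-h(x)$ is concave, and it is increasing in $y$. By \eqref{eq:rep}, its minimum over $C^k$ is attained at a vertex. Since $g^k\le g$, we get $\hat y-h(\hat x)\le f^*$, which is the first inequality. The second one follows from $\hat y=g^k(\hat x)$.
\end{proof}

All algorithms in this paper belong to the following class.

\begin{definition}\label{def:vertex}
A \emph{vertex method} starts from $g^0=s_{x^0}$ for some $x^0\in X$. In iteration $k$, it selects a subset of $\ver C^k$ and defines $g^{k+1}$ as the maximum of $g^k$ and the cuts $s_{\bar x}$ at the selected vertices $(\bar x,\bar y)$. If the method stops, the sequence of models is continued as a constant sequence.
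\end{definition}

We keep the numbering of \cite{PU}, where $x^0$ is the center of the box. Algorithm~1 selects one maximizer of $g(x)-y$, and Algorithm~3 selects one minimizer of $y-h(x)$. Both stop when the selected vertex satisfies $g(x)-y\le\epsilon$.

\section{Linear convergence for approximating a convex function}\label{sect:approx}

\subsection{Algorithm 2}

We restate the multi-cut algorithm of \cite{PU} in our notation. The original also stores the vertices that have passed the test, which saves function evaluations and does not change the models. As in the convergence analysis of \cite{PU}, we allow $\epsilon=0$.

\setcounter{algorithm}{1}
\begin{algorithm}[H]
\caption{The multi-cut algorithm of Pirani and Ulus.}
\begin{algorithmic}[1]
\STATE \textbf{Input:} $g$, $X$, $x^0\in X$, $\epsilon\ge0$. Put $g^0\coloneqq s_{x^0}$.
\FOR{$k=0,1,2,\ldots$}
\STATE $V^k\coloneqq\{(\bar x,\bar y)\in\ver C^k\mid g(\bar x)-\bar y>\epsilon\}$;
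\STATE if $V^k=\emptyset$, stop and return $g^k$;
\STATE $g^{k+1}\coloneqq\max\big\{g^k,\ \max_{(\bar x,\bar y)\in V^k}s_{\bar x}\big\}$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We measure progress in the space of affine minorants of $g$. For $c\in\R^n$, let
\[
t_c(x)\coloneqq c^\T x-\max_{z\in X}\,(c^\T z-g(z)).
\]
This is the largest affine function with slope $c$ that lies below $g$ on $X$. It is concave and continuous in $c$, and $t_{c(z)}=s_z$ for $z\in X$. Define
\[
B\coloneqq\{c\in\R^n\mid g-t_c\le\Lambda\text{ on }X\},\qquad
\M\coloneqq\{(c,b)\in B\times\R\mid c^\T z+b\le g(z)\text{ for all }z\in X\}.
\]
The number $\max_X(g-t_c)$ is the oscillation of $g(x)-c^\T x$ over $X$. It is a finite convex function of $c$, and it tends to infinity with $\norm c$ because $X$ has interior points. By \eqref{eq:Lambda}, it is smaller than $\Lambda$ at each $c(z)$. Therefore, $B$ is a convex body that contains $c(z)$ for every $z\in X$.

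Let $q\coloneqq4n$. For $p=(x,y)\in X\times\R$, define an affine function $w_p$ on $\M$ and the \emph{potential} of $p$ by
\begin{equation}\label{eq:W}
w_p(s)\coloneqq s(x)-y-\epsilon,\qquad
W(p)\coloneqq\int_\M(w_p)_+^q=\frac1{q+1}\int_B\big(t_c(x)-y-\epsilon\big)_+^{q+1}\,dc.
\end{equation}
The last equality is obtained by integrating over $b$. Put $W_k\coloneqq\sup_{p\in C^k}W(p)$. For $(x,y)\in C^0$, we have $t_c(x)-y\le g(x)-s_{x^0}(x)<\Lambda$, and so
\begin{equation}\label{eq:W0}
W_0\le\frac{\Lambda^{q+1}\abs B}{q+1}.
\end{equation}

\subsection{The convergence rate}

The key step compares a point $v$ with a point $p$ that survives the cut made at $v$. Here $\rho$ is the constant of Lemma~\ref{lem:holder}.

\begin{lemma}\label{lem:pair}
Let $v=(\bar x,\bar y)$ and $p=(x,y)$ be points of $X\times\R$ with $s_{\bar x}(x)\le y$. Then
\[
\int_\M(w_v)_+\,(w_p)_+^{q-1}\le\rho\,W(v)^{1/q}\,W(p)^{1-1/q}.
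\]
\end{lemma}
\begin{proof}
Parametrize the affine functions by $(c,\delta)\in\R^n\times\R$ through $s(z)=g(\bar x)-\delta+c^\T(z-\bar x)$. This change of variables preserves Lebesgue measure. It maps $\M$ onto $\{(c,\delta)\mid\delta\ge0,\ c\in S_\delta\}$, where
\[
S_\delta\coloneqq\{c\in B\mid g(\bar x)-\delta+c^\T(z-\bar x)\le g(z)\text{ for all }z\in X\}.
\]
Fix $\delta\ge0$. The set $S_\delta$ is compact and convex, and it contains $c(\bar x)$. On this slice, $w_v$ has the constant value $a(\delta)\coloneqq g(\bar x)-\delta-\bar y-\epsilon$. The function $w_p$ is affine in $c$, and its value at $c(\bar x)$ is $s_{\bar x}(x)-\delta-y-\epsilon\le0$. Lemma~\ref{lem:holder} thus gives
\[
\int_{S_\delta}(w_v)_+(w_p)_+^{q-1}\,dc\le\rho\,\big(a(\delta)_+^q\abs{S_\delta}\big)^{1/q}\Big(\int_{S_\delta}(w_p)_+^q\,dc\Big)^{1-1/q}.
\]
We integrate over $\delta\ge0$ and apply H\"older's inequality. The claim follows since $\int_0^\infty a(\delta)_+^q\abs{S_\delta}\,d\delta=W(v)$.
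\end{proof}

It follows that the largest potential is halved in each iteration.

\begin{lemma}\label{lem:half}
The models of Algorithm~2 satisfy $W_{k+1}\le\frac12W_k$ for all $k\ge0$.
\end{lemma}
\begin{proof}
Let $p=(x,y)\in C^{k+1}\subseteq C^k$ satisfy $W(p)>0$, and write $p$ as in \eqref{eq:rep}. Then $w_p\le\sum_v\lambda_vw_v$ on $\M$, and hence
\[
W(p)=\int_\M w_p\,(w_p)_+^{q-1}\le\sum_{v\in\ver C^k}\lambda_v\int_\M(w_v)_+\,(w_p)_+^{q-1}.
\]
Consider a vertex $v=(\bar x,\bar y)$. If $v\notin V^k$, then $w_v\le g(\bar x)-\bar y-\epsilon\le0$ on $\M$, so its term vanishes. If $v\in V^k$, then $s_{\bar x}(x)\le g^{k+1}(x)\le y$, so Lemma~\ref{lem:pair} applies. Therefore $W(p)\le\rho\,W_k^{1/q}\,W(p)^{1-1/q}$, that is, $W(p)\le\rho^qW_k$. Finally, $q=4n$ and Bernoulli's inequality $(1-\frac1{5n})^n\ge\frac45$ give
\[
\rho^q=\frac{n}{n+q}\Big(1-\frac1{n+q}\Big)^{-q}=\frac15\Big(1-\frac1{5n}\Big)^{-4n}\le\frac15\Big(\frac54\Big)^4=\frac{125}{256}<\frac12.\qedhere
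\]
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
Let $g$ be convex, let $\Lambda$ satisfy \eqref{eq:Lambda}, and let $\epsilon\ge0$. The models of Algorithm~2 satisfy
\[
E_k\le\epsilon+2\Lambda\,2^{-k/(5n+1)}\qquad\text{for all }k\ge0.
\]
In particular, if $\epsilon=0$, then $g^k$ converges to $g$ uniformly on $X$ at a linear rate.
\end{theorem}
\begin{proof}
Fix $x\in X$, and let $\phi(c)\coloneqq t_c(x)-g^k(x)-\epsilon$ for $c\in B$. This concave function attains its maximum $M\coloneqq g(x)-g^k(x)-\epsilon\le\Lambda$ at $c(x)$. By the definition of $B$, we have $\phi\ge M-\Lambda$. Applying \eqref{eq:W} to $p=(x,g^k(x))$, and then Lemma~\ref{lem:half} and \eqref{eq:W0}, we obtain
\[
\int_B\phi_+^{q+1}\le(q+1)W_k\le2^{-k}\Lambda^{q+1}\abs B.
\]
Lemma~\ref{lem:max}, with exponent $q+1$ and dimension $n$, gives $M\le2\Lambda\,2^{-k/(q+1+n)}$, and $q+1+n=5n+1$.
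\end{proof}

\begin{corollary}\label{cor:main}
Let $0<\epsilon\le\Lambda$, and run Algorithm~2 with a tolerance in $[0,\epsilon/2]$. For every $k\ge(5n+1)\log_2(4\Lambda/\epsilon)$,
\begin{enumerate}[(a)]
\item $g^k$ is an $\epsilon$-polyhedral underestimator of $g$;
\item if $(\hat x,\hat y)$ minimizes $y-h(x)$ over $\ver C^k$, then $\hat x$ is an $\epsilon$-solution of \eqref{P}.
\end{enumerate}
\end{corollary}
\begin{proof}
Theorem~\ref{thm:main} gives $E_k\le\epsilon$, which is (a). Part (b) follows from Lemma~\ref{lem:dc}.
\end{proof}

\begin{remark}\label{rem:stop}
By Lemma~\ref{lem:dc}, the condition $E_k\le\epsilon$ can be checked at the vertices, so it is available as a stopping test at no extra cost. Corollary~\ref{cor:main} uses a cutting tolerance that is smaller than the target accuracy. We do not claim a logarithmic bound on the stopping time of Algorithm~2 when the two coincide. The algorithm of the next section has this margin built in.
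\end{remark}

\section{A multi-cut algorithm for DC programming problems}\label{sect:dc}

To solve \eqref{P}, a model has to be accurate only where $f$ is nearly minimal. Moreover, a vertex needs no cut of its own if an earlier cut of the same iteration is already accurate there. Algorithm~4 uses both observations. It stores the best objective value $U$ found so far and accepts an error of $\frac12(f(\bar x)-U)+\frac\epsilon8$ at a vertex $(\bar x,\bar y)$. Its stopping test is that of Algorithm~3.

\setcounter{algorithm}{3}
\begin{algorithm}[H]
\caption{A selective multi-cut algorithm for \eqref{P}.}
\begin{algorithmic}[1]
\STATE \textbf{Input:} problem \eqref{P}, $x^0\in X$, $\epsilon>0$. Put $g^0\coloneqq s_{x^0}$ and $U\gets f(x^0)$.
\FOR{$k=0,1,2,\ldots$}
\STATE compute $\ver C^k$ and choose $(\hat x,\hat y)\in\argmin_{(x,y)\in\ver C^k}(y-h(x))$;
\STATE if $g(\hat x)-\hat y\le\epsilon$, stop and return $\hat x$ and $g^k$;
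\STATE $U\gets\min\big\{U,\ \min_{(x,y)\in\ver C^k}f(x)\big\}$, \ $\bar g\gets g^k$;
\FORALL{$(\bar x,\bar y)\in\ver C^k$, one after another in any order,}
\IF{$g(\bar x)-\bar g(\bar x)>\frac12(f(\bar x)-U)+\frac\epsilon8$}
\STATE $\bar g\gets\max\{\bar g,s_{\bar x}\}$;
\ENDIF
\ENDFOR
\STATE $g^{k+1}\coloneqq\bar g$;
\ENDFOR
\end{algorithmic}
\end{algorithm}

We first record that the output is correct.

\begin{theorem}\label{thm:correct}
If Algorithm~4 stops, then $\hat x$ is an $\epsilon$-solution of \eqref{P}. If $h=g$, then the returned model is an $\epsilon$-polyhedral underestimator of $g$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:dc} and line 4, $f(\hat x)-f^*\le g(\hat x)-\hat y\le\epsilon$. If $h=g$, the same lemma gives $E_k=g(\hat x)-\hat y$.
\end{proof}

The number of cuts is controlled by the next lemma. It is the packing argument of Dudley \cite{Dudley} and of Bronshtein and Ivanov \cite{BI}, written in Minty's parametrization of the subdifferential \cite{Minty}. See \cite{AUU} and \cite[Theorem 7.2]{Pirani} for closely related estimates.

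\begin{lemma}\label{lem:pack}
Let $\eta>0$, and let $z^1,\dots,z^N\in X$ satisfy $g(z^j)-s_{z^i}(z^j)>\eta$ whenever $i<j$. Then $N\le\big(1+2\sqrt{LR/\eta}\big)^n$.
\end{lemma}
\begin{proof}
Adding $g(z^i)-s_{z^j}(z^i)\ge0$ to the hypothesis gives $(c(z^j)-c(z^i))^\T(z^j-z^i)>\eta$. Let $o$ be the center of a ball of radius $R$ containing $X$, and put $u^i\coloneqq(z^i-o)/R+c(z^i)/L$. Then $\norm{u^i}\le2$. The inequality $\norm{a+b}^2\ge4a^\T b$ shows that $\norm{u^j-u^i}>2r$, where $r\coloneqq\sqrt{\eta/(LR)}$. The balls of radius $r$ around the points $u^i$ are therefore disjoint and lie in a ball of radius $2+r$. Comparing volumes gives $N\le(1+2/r)^n$.
\end{proof}

We turn to the number of iterations. Lemma~\ref{lem:pair} is no longer sufficient, because a skipped vertex has no exact cut. In its place, we use the following stability property of the moments of affine functions.

\begin{lemma}\label{lem:stab}
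Let $S\subseteq\R^d$ be a convex body, where $d\ge3$, and let $\kappa\coloneqq2^{-18}$. Let $u,w$ be affine functions such that $M\coloneqq\max_Sw>0$,
\[
\int_S(u-w)\,w_+^{d-1}\ge0\qquad\text{and}\qquad\int_Su_+^d<(1+\kappa)\int_Sw_+^d.
\]
Then $\abs{u-w}\le\frac1{16}(M+2w_-)$ on $S$.
\end{lemma}
\begin{proof}
Let $\mu$ be the probability measure on $S^+\coloneqq S\cap\{w>0\}$ with density proportional to $w^d$. Put $\ell\coloneqq u-w$, and $\xi\coloneqq\ell/w$ on $S^+$. The hypotheses imply $\int\xi\,d\mu\ge0$ and $\int(1+\xi)_+^d\,d\mu<1+\kappa$. Hence
\[
\int\chi(\xi)\,d\mu<\kappa,\qquad\text{where }\ \chi(t)\coloneqq(1+t)_+^d-1-d\,t.
\]
The function $\chi$ is convex with $\chi(0)=\chi'(0)=0$, so it is nonnegative. Let $\eta\coloneqq1/(128d)$. For $\abs t\le\eta$,
\[
\chi''(t)\ge d(d-1)(1-\eta)^{d-2}\ge\tfrac23d^2\cdot\tfrac{127}{128}\ge\tfrac12d^2.
\]
Thus $\chi(\pm\eta)\ge\frac14d^2\eta^2=4\kappa$, and by convexity $\chi(t)\ge4\kappa$ whenever $\abs t\ge\eta$. By Markov's inequality, the set $G\coloneqq\{\zeta\in S^+\mid\abs{\ell(\zeta)}\le\eta\,w(\zeta)\}$ satisfies $\mu(G)>\frac34$.

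We claim that $\abs\ell\le M/16$ on $S\cap\{w\ge0\}$. Suppose that this fails at a point $\bar\zeta$. Let $t\coloneqq1/(4d)$, and let $G'$ be the image of $G$ under the map $\zeta\mapsto\zeta'\coloneqq(1-t)\zeta+t\bar\zeta$. This map has Jacobian $(1-t)^d$, and $w(\zeta')\ge(1-t)w(\zeta)$. Therefore $G'\subseteq S^+$ and
\[
\mu(G')\ge(1-t)^{2d}\mu(G)\ge\tfrac12\mu(G)>\tfrac38.
\]
For $\zeta\in G$, we also have
\[
\abs{\ell(\zeta')}\ge t\abs{\ell(\bar\zeta)}-\abs{\ell(\zeta)}>\frac{tM}{16}-\eta M=\eta M\ge\eta\,w(\zeta').
\]
So $G$ and $G'$ are disjoint, although $\mu(G)+\mu(G')>1$. This contradiction proves the claim.

Finally, let $\zeta\in S$ satisfy $w(\zeta)=-a<0$, and let $\zeta^*$ maximize $w$ over $S$. Then $w$ vanishes at $\zeta^0\coloneqq(M\zeta+a\zeta^*)/(M+a)\in S$, and $M\ell(\zeta)=(M+a)\ell(\zeta^0)-a\,\ell(\zeta^*)$. Applying the claim to $\zeta^0$ and $\zeta^*$ gives $\abs{\ell(\zeta)}\le(M+2a)/16$.
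\end{proof}

The next theorem does not depend on how the cuts are selected. It says that linear convergence already holds if each vertex is lifted halfway from some convex minorant $\psi$ to $g$. The function $\psi$ need not be known to the algorithm.

\begin{theorem}\label{thm:sandwich}
Let $\psi:X\to\R$ be convex with $\psi\le g$ on $X$. Let $g^0\le g^1\le\dots\le g^K$ be models such that
\begin{equation}\label{eq:lift}
g^{k+1}(\bar x)\ge\tfrac12\big(g(\bar x)+\psi(\bar x)\big)\qquad\text{for all }k<K\text{ and all }(\bar x,\bar y)\in\ver C^k.
\end{equation}
Then, with $\nu\coloneqq2^{19}(n+2)$,
\[
g(x)-g^K(x)\le\tfrac34\big(g(x)-\psi(x)\big)+2\Lambda\,2^{-K/\nu}\qquad\text{for all }x\in X.
\]
\end{theorem}
\begin{proof}
Every model is at least $g-\Lambda$ on $X$. Hence, replacing $\psi$ by the convex function $\max\{\psi,g-2\Lambda\}$ preserves \eqref{eq:lift}, and it strengthens the conclusion. We may therefore assume that $g-2\Lambda\le\psi\le g$.

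\emph{Step 1: the potential.} Let $\mathcal A\subseteq\R^{n+1}$ be the set of affine functions $s$ with $g-\Lambda\le s\le g$ on $X$. It is compact and convex, and it contains every cut. By \eqref{eq:Lambda}, a cut lowered by a small positive constant is an interior point of $\mathcal A$. Thus
\[
S\coloneqq\{(\alpha s,\alpha)\mid s\in\mathcal A,\ 0\le\alpha\le\tfrac14\}
\]
is a convex body in $\R^d$, where $d\coloneqq n+2$. In this proof, for $p=(x,y)\in X\times\R$ and $(a,\alpha)\in S$, we set
\[
w_p(a,\alpha)\coloneqq a(x)+(1-\alpha)\psi(x)-y,\qquad W(p)\coloneqq\int_S(w_p)_+^d,\qquad W_k\coloneqq\sup_{p\in C^k}W(p).
\]
The quantity $w_p(a,\alpha)$ is affine in $(a,\alpha)$, convex in $p$ and decreasing in $y$. With $b_p\coloneqq w_p(0,0)=\psi(x)-y$, we have $w_p(\alpha s,\alpha)=b_p+\alpha(s(x)-\psi(x))$. Here $-\Lambda\le s(x)-\psi(x)\le g(x)-\psi(x)\le2\Lambda$, and the middle inequality is an equality for $s=s_x$. It follows that
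\begin{equation}\label{eq:Mp}
M_p\coloneqq\max_Sw_p=\tfrac14g(x)+\tfrac34\psi(x)-y\qquad\text{and}\qquad w_p\ge M_p-\Lambda\ \text{ on }S.
\end{equation}
For $p\in C^0$, we have $M_p\le g(x)-y\le\Lambda$. Hence $W_0\le\Lambda^d\abs S$.

\emph{Step 2: $W_{k+1}\le W_k/(1+\kappa)$ for $k<K$.} Suppose instead that some $p=(x,y)\in C^{k+1}$ satisfies $W_k<(1+\kappa)W(p)$. Then $M_p>0$. Writing $p\in C^k$ as in \eqref{eq:rep}, we get $w_p\le\sum_v\lambda_vw_v$ on $S$. Consequently, some vertex $v=(\bar x,\bar y)$ of $C^k$ satisfies $\int_S(w_v-w_p)(w_p)_+^{d-1}\ge0$. Since $W(v)\le W_k$, Lemma~\ref{lem:stab} gives
\begin{equation}\label{eq:close}
\abs{w_v-w_p}\le\tfrac1{16}\big(M_p+2(w_p)_-\big)\qquad\text{on }S.
\end{equation}
Put $D\coloneqq\frac1{16}(M_p+2(b_p)_-)$. Evaluating \eqref{eq:close} at a maximizer of $w_p$ and at the origin, we find $M_v\ge M_p-D$ and $b_v\ge b_p-D$.

Let $s$ be a cut of the model $g^{k+1}$ with $s(\bar x)=g^{k+1}(\bar x)$, and let $\zeta\coloneqq(\frac14s,\frac14)\in S$. By \eqref{eq:lift},
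\begin{equation}\label{eq:low}
w_v(\zeta)\ge\tfrac18g(\bar x)+\tfrac78\psi(\bar x)-\bar y=\tfrac12(M_v+b_v)\ge\tfrac12(M_p+b_p)-D.
\end{equation}
Since $p\in C^{k+1}$, we have $s(x)\le y$, and so $w_p(\zeta)=\frac14(s(x)-y)+\frac34b_p\le\frac34b_p$. The function $t\mapsto t+\frac18t_-$ is increasing. Hence \eqref{eq:close} yields
\begin{equation}\label{eq:up}
w_v(\zeta)\le\tfrac34b_p+\tfrac18\big(\tfrac34b_p\big)_-+\tfrac1{16}M_p\le\tfrac34b_p+D.
\end{equation}
From \eqref{eq:low} and \eqref{eq:up}, we obtain $4M_p-2b_p\le16D=M_p+2(b_p)_-$, that is, $3M_p\le2(b_p)_+$. This is impossible, because $b_p\le M_p$ and $M_p>0$.

\emph{Step 3: conclusion.} Since $1+\kappa\ge2^\kappa$, the first two steps give $W_K\le2^{-\kappa K}\Lambda^d\abs S$. Let $x\in X$ and $p\coloneqq(x,g^K(x))\in C^K\subseteq C^0$. By \eqref{eq:Mp} and Lemma~\ref{lem:max}, applied with $\phi=w_p$ and $q=d$,
\[
\tfrac14g(x)+\tfrac34\psi(x)-g^K(x)=M_p\le2\Lambda\,2^{-\kappa K/(2d)}=2\Lambda\,2^{-K/\nu}.
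\]
Rearranging gives the assertion.
\end{proof}

We now bound the iterations and the cuts of Algorithm~4 simultaneously. Neither bound depends on $h$. We have not tried to optimize the absolute constant in (a).

\begin{theorem}\label{thm:dc}
Let $0<\epsilon\le\Lambda$.
\begin{enumerate}[(a)]
\item Algorithm~4 stops in an iteration $k\le K\coloneqq\big\lceil2^{19}(n+2)\log_2(32\Lambda/\epsilon)\big\rceil$.
\item It generates at most $\big(1+\sqrt{32LR/\epsilon}\big)^n$ cuts, including the initial one.
\end{enumerate}
\end{theorem}
\begin{proof}
(a) Suppose that the algorithm reaches iteration $K$. The function $\psi\coloneqq h+f^*-\epsilon/4$ is convex, and $g-\psi=f-f^*+\epsilon/4>0$ on $X$. Let $k<K$ and $(\bar x,\bar y)\in\ver C^k$. If the cut $s_{\bar x}$ is added, then $g^{k+1}(\bar x)=g(\bar x)$. Otherwise, line 7 and $U\ge f^*$ imply
\[
g(\bar x)-g^{k+1}(\bar x)\le\tfrac12\big(f(\bar x)-f^*\big)+\tfrac\epsilon8=\tfrac12\big(g(\bar x)-\psi(\bar x)\big).
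\]
So \eqref{eq:lift} holds in both cases. Let $(\hat x,\hat y)$ be the vertex chosen in iteration $K$, and put $\Delta\coloneqq g(\hat x)-\hat y$. By Lemma~\ref{lem:dc}, $f(\hat x)-f^*\le\Delta$. Theorem~\ref{thm:sandwich} and the choice of $K$ give
\[
\Delta\le\tfrac34\Big(f(\hat x)-f^*+\tfrac\epsilon4\Big)+\tfrac\epsilon{16}\le\tfrac34\Delta+\tfrac\epsilon4.
\]
Hence $\Delta\le\epsilon$, and the algorithm stops.

(b) By line 5, $U\le f(\bar x)$ whenever line 7 is executed. Thus, a cut is added at $\bar x$ only if every earlier cut has error greater than $\epsilon/8$ at $\bar x$. Lemma~\ref{lem:pack} applies with $\eta=\epsilon/8$.
\end{proof}

\begin{remark}
Lemma~\ref{lem:pack} also applies to Algorithms~1 and~3, with $\eta=\epsilon$. They therefore stop within $(1+2\sqrt{LR/\epsilon})^n$ iterations without any smoothness assumption, and the error of Algorithm~1 is $\bigO(k^{-2/n})$. Algorithm~4 has the same order of cuts, but it groups them into logarithmically many vertex enumerations.
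\end{remark}

\section{Worst-case examples}\label{sect:ex}

In this section, $X=[-1,1]^n$ and $x^0=0$. We use two examples, one for the cuts and one for the iterations.

The first example is classical, see also \cite[Section 8]{Pirani}. For $g(x)=\norm x^2$, we have $g(x)-s_z(x)=\norm{x-z}^2$. A model has error at most $\epsilon$ only if the balls of radius $\sqrt\epsilon$ around its cut points cover $X$. Each ball lies in a cube of volume $2^n\epsilon^{n/2}$, so at least $\epsilon^{-n/2}$ cuts are needed. Taking $h=g$, we see that the exponent in Theorem~\ref{thm:dc}(b) is optimal. It also follows that no method with a bounded number of cuts per iteration can approximate this function at a linear rate.

The second example reveals one coordinate at one scale in each iteration, in the spirit of the lower bounds of Nemirovski and Yudin \cite{NY}. Write each integer $l\ge0$ as $l=mn+i-1$, with $m=m(l)\ge0$ and $i=i(l)\in\{1,\dots,n\}$. Define
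\begin{equation}\label{eq:ex}
\eta_l\coloneqq2^{-(i-1)/n}4^{-m},\qquad\sigma_l^\pm(x)\coloneqq\eta_l\big(\pm2^{m+1}x_i-1\big),\qquad g\coloneqq\sup_{l\ge0}\ \max\{\sigma_l^+,\sigma_l^-\}.
\end{equation}
We call $\sigma_l^+$ and $\sigma_l^-$ the \emph{pieces of index $l$}. The sequence $(\eta_l)$ is strictly decreasing, and
\begin{equation}\label{eq:square}
\sigma_l(x)\coloneqq\max\{\sigma_l^+(x),\sigma_l^-(x)\}=2^{-(i-1)/n}\Big(x_i^2-\big(\abs{x_i}-2^{-m}\big)^2\Big).
\end{equation}
For each $x$, we have $\sigma_l(x)\to0$ as $l\to\infty$. So $g$ is a convex function with $0\le g(x)\le\max_ix_i^2$, and $c(0)=0$. If $x\ne0$, the supremum in \eqref{eq:ex} is positive and hence attained. We let $c(x)$ be the gradient of any piece that attains it. Then every cut is either zero or a piece. On $X$, the pieces are at least $-3$ and $g\le1$, so \eqref{eq:Lambda} holds with $\Lambda=5$.

\begin{theorem}\label{thm:lower}
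For the function \eqref{eq:ex} with these subgradients, every vertex method starting at $x^0=0$ satisfies $E_k\ge4^{-k/n}$ for all $k\ge0$.
\end{theorem}
\begin{proof}
Put $\beta_l\coloneqq\eta_l$ for $l<n$ and $\beta_l\coloneqq2\eta_l$ for $l\ge n$. Since $\beta_{n-1}>\frac12=\beta_n$, the sequence $(\beta_l)$ is strictly decreasing. We first observe that
\begin{equation}\label{eq:active}
x\in X\ \text{ and }\ \sigma_l(x)=g(x)\qquad\Longrightarrow\qquad g(x)\le\beta_l.
\end{equation}
For $l<n$, this follows from $\abs{x_{i(l)}}\le1$. For $l\ge n$, the inequality $\sigma_l(x)\ge\sigma_{l-n}(x)$ and \eqref{eq:square} give $\abs{x_{i(l)}}\le\frac32\,2^{-m(l)}$, and hence $\sigma_l(x)\le2\eta_l$.

We show by induction that $g^k$ is the maximum of zero and some pieces of index less than $k$. This holds for $g^0=0$. Assume that it holds for $k$, and let $(\bar x,\bar y)\in\ver C^k$. It suffices to prove that every piece attaining $g(\bar x)$ has index at most $k$. The polyhedron $C^k$ is defined by $y\ge0$, the bounds $\pm x_i\le1$, and some constraints $y\ge\sigma_l^\pm(x)$ with $l<k$. At the vertex, $n+1$ linearly independent constraints are active.

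Suppose first that $\bar y>0$. Each active constraint then involves exactly one of $x_1,\dots,x_n$, so two of them involve the same coordinate $x_i$. Both carry the sign of $\bar x_i$. Hence they are a bound and a piece, or two pieces with different indices. Let $l<k$ be the largest index that occurs in this pair, and let $m=m(l)$. If the other constraint is a bound, then $\bar y=\eta_l(2^{m+1}-1)\ge\beta_l$. If it is a piece, its index is $l-rn$ for some $r\ge1$. Then \eqref{eq:square} gives $\abs{\bar x_i}=\frac12(2^{-m}+2^{r-m})$, and $\bar y=2^r\eta_l\ge\beta_l$. In both cases $g(\bar x)\ge\bar y\ge\beta_l$. By \eqref{eq:active}, every piece attaining $g(\bar x)$ has index at most $l$.

Suppose now that $\bar y=0$. Each coordinate $x_i$ occurs in some active constraint. Therefore $\abs{\bar x_i}=2^{-m_i}$, where either $m_i=0$, or $m_i=m(l)+1$ for some $l<k$ with $i(l)=i$. For $i=i(k)$, this implies $m_i\le m(k)$. By \eqref{eq:square}, among the indices $l$ with $i(l)=i$, the value $\sigma_l(\bar x)$ is largest only for $l_i\coloneqq m_in+i-1$, where it equals $\eta_{l_i}$. So the only index attaining $g(\bar x)$ is $\min_il_i$, and $\min_il_i\le l_{i(k)}\le k$. This completes the induction.

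Finally, let $x\coloneqq2^{-m(k)}e^{i(k)}$. All pieces of index less than $k$ are nonpositive at $x$, so $g^k(x)=0$. On the other hand, $g(x)\ge\sigma_k(x)=\eta_k\ge4^{-k/n}$.
\end{proof}

\begin{corollary}
Let $n\ge1$ and $0<\epsilon\le\frac12$. Consider all convex functions and subgradient choices that satisfy \eqref{eq:Lambda} with $\Lambda=5$ on $X=[-1,1]^n$. Let $K^*$ be the least $k$ such that some vertex method starting at the origin guarantees $E_k\le\epsilon$ for all of them. Then
\[
\frac n2\log_2\frac1\epsilon\ \le\ K^*\ \le\ \Big\lceil(5n+1)\log_2\frac{10}\epsilon\Big\rceil.
\]
In particular, $K^*=\Theta(n\log(1/\epsilon))$ with absolute constants. Algorithm~2 with tolerance at most $\epsilon/2$ and Algorithm~4 with $h=g$ both attain this order.
\end{corollary}
\begin{proof}
The lower bound is Theorem~\ref{thm:lower}, and the upper bound is Theorem~\ref{thm:main} with zero tolerance. The last statement follows from Corollary~\ref{cor:main} and Theorems~\ref{thm:correct} and~\ref{thm:dc}.
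\end{proof}

\section{Conclusion}\label{sect:conc}

Adding a cut at every vertex, instead of a single vertex, changes the convergence of polyhedral underestimators from sublinear to linear for every convex function. The resulting number of iterations, of order $n\log(\Lambda/\epsilon)$, cannot be improved by any other selection of vertices. Algorithm~4 solves DC programming problems globally within the same order of iterations, and it keeps the number of cuts at the order $\epsilon^{-n/2}$.

Some questions remain. The best linear ratio for Algorithm~2 lies between $4^{-1/n}$ and $2^{-1/(5n+1)}$, and its exact value is unknown. We also do not know the worst-case stopping time in the situation of Remark~\ref{rem:stop}. Finally, we have not tested Algorithm~4 numerically, and a comparison with Algorithms~1--3 would show how far the savings in vertex enumerations reduce the running time.

\begin{thebibliography}{99}

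\bibitem{Als} M.~Alshahrani. On parallel and batch-cutting strategies for norm-minimization-based convex vector optimization. arXiv:2606.05617, 2026.

\bibitem{AUU} \c{C}.~Ararat, F.~Ulus, and M.~Umer. Convergence analysis of a norm minimization-based convex vector optimization algorithm. arXiv:2302.08723, 2023.

\bibitem{BI} E.~M. Bronshtein and L.~D. Ivanov. The approximation of convex sets by polyhedra. \emph{Siberian Mathematical Journal}, 16:852--853, 1975.

\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{Journal of Approximation Theory}, 10:227--236, 1974.

\bibitem{HT} R.~Horst and N.~V. Thoai. DC programming: overview. \emph{Journal of Optimization Theory and Applications}, 103:1--43, 1999.

\bibitem{Kelley} J.~E. Kelley. The cutting-plane method for solving convex programs. \emph{Journal of the Society for Industrial and Applied Mathematics}, 8:703--712, 1960.

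\bibitem{LP} H.~A. Le Thi and T.~Pham Dinh. DC programming and DCA: thirty years of developments. \emph{Mathematical Programming}, 169:5--68, 2018.

\bibitem{LW} A.~L\"ohne and A.~Wagner. Solving DC programs with a polyhedral component utilizing a multiple objective linear programming solver. \emph{Journal of Global Optimization}, 69:369--385, 2017.

\bibitem{LBK} A.~V. Lotov, V.~A. Bushenkov, and G.~K. Kamenev. \emph{Interactive Decision Maps: Approximation and Visualization of Pareto Frontier}. Kluwer, 2004.

\bibitem{MP} V.~D. Milman and A.~Pajor. Isotropic position and inertia ellipsoids and zonoids of the unit ball of a normed $n$-dimensional space. In \emph{Geometric Aspects of Functional Analysis}, Lecture Notes in Mathematics 1376, pages 64--104. Springer, 1989.

\bibitem{Minty} G.~J. Minty. Monotone (nonlinear) operators in Hilbert space. \emph{Duke Mathematical Journal}, 29:341--346, 1962.

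\bibitem{NY} A.~S. Nemirovski and D.~B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.

\bibitem{Pirani} F.~M. Pirani. DC decompositions and cutting-plane approximation: geometry and complexity. arXiv:2609.28319, 2026.

\bibitem{PU} F.~M. Pirani and F.~Ulus. Algorithms for DC programming via polyhedral approximations of convex functions. arXiv:2309.05487, 2023. Journal version: Global solution algorithms for DC programming via polyhedral approximations of convex functions. \emph{Journal of Global Optimization}, 93:335--357, 2025. Our citations refer to the 2023 version.

\bibitem{Rock} R.~T. Rockafellar. \emph{Convex Analysis}. Princeton University Press, 1970.

\bibitem{Rote} G.~Rote. The convergence rate of the sandwich algorithm for approximating convex functions. \emph{Computing}, 48:337--361, 1992.

\bibitem{STU} D.~A. Spielman, S.-H. Teng, and A.~\"Ung\"or. Parallel Delaunay refinement: algorithms and analyses. In \emph{Proceedings of the 11th International Meshing Roundtable}, 2002. arXiv:cs/0207063.

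\bibitem{Werner} E.~Werner. Illumination bodies and affine surface area. \emph{Studia Mathematica}, 110:257--269, 1994.

\end{thebibliography}

\end{document}
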